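# A semidefinite hierarchy for the Rademacher complexity of relative margin machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Shivaswamy and Jebara bound the empirical Rademacher complexity of a relative margin machine with $N$ landmarks by a semidefinite program. We extend their bound to a decreasing sequence of semidefinite bounds. The worst-case ratio of the $k$-th bound to the true complexity has order exactly $\sqrt{1+(\log N)/k}$, and level $O_\varepsilon(\log N)$ is within a factor $1+\varepsilon$. This gives deterministic upper bounds that are accurate to a factor $1+\varepsilon$ in quasi-polynomial time for fixed $\varepsilon$, and to a factor $O(\sqrt{\log 2d})$ in polynomial time for a sample of rank $d$. When the landmarks are independent of the training sample, every level gives a generalization bound.

## 1 Introduction

A support vector machine controls a linear classifier $\mathbf x\mapsto\mathbf w^\top\mathbf x$ by confining $\mathbf w$ to a ball. A relative margin machine (RMM) also limits the projections of $N$ given points, called landmarks, so that $\mathbf w$ lies in an intersection of $N$ ellipsoids. The main result of Shivaswamy and Jebara [1, Theorem 10], developed further in [2], bounds the empirical Rademacher complexity $\hat R$ of this class by the value of a semidefinite program. Their generalization bound follows from it.

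The rounding argument of Nemirovski, Roos and Terlaky [3] shows that this program loses a factor $O(\sqrt{\log 2N})$. Juditsky and Nemirovski [4] study the same kind of bound for a wider family of sets. We know of no better deterministic guarantee for general intersections of ellipsoids, even in quasi-polynomial time. The algorithms of Ding, Lee and Peres [5] and Meka [6] for Gaussian averages require either an explicit finite index set or time exponential in the dimension.

We construct semidefinite bounds $U_1\ge U_2\ge\dots\ge\hat R$, where $U_1$ is the bound of [1]. Our main result, Theorem 11, states that for every sample and every set of landmarks,

$$U_k\le C\sqrt{1+\frac{\ln N}{k}}\;\hat R,\qquad\text{and}\qquad U_k\le(1+\varepsilon)\hat R\ \text{ once }\ k\ge C_\varepsilon\ln 2N .$$

The constants depend on neither the dimension nor the sample size. We also prove the following.

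- The first estimate has the best possible order for all $k$ and $N$ (Theorem 13). No bound that uses only $o(\log N)$-wise independence of the signs is always accurate to a constant factor (Theorem 14).
- For standard Gaussian data in $\mathbb R^m$, with at least $m$ examples, $m^2\le N\le e^m$ and trade-off parameter $D\ge1$, the bound $U_k$ is smaller than $U_1$ by a factor of order $\sqrt{\min(k,\ln N)}$ with high probability (Theorem 15).
- For rational data of rank $d$, a bound with ratio $O(\sqrt{\ln(2\min(d,N))})$ can be computed in deterministic polynomial time. Ratio $1+\varepsilon$ takes quasi-polynomial time for fixed $\varepsilon$ (Corollary 17).

Like the bound of [1], these bounds on $\hat R$ hold with certainty. If a probability of failure is acceptable, $\hat R$ can also be estimated by sampling signs, and we claim no advantage over that method. Our constants are large, and we do not claim that the dependence on $\varepsilon$ is optimal.

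The programs are moment relaxations in the spirit of Lasserre's method for parametric optimization [7] and of polynomial decision rules [8]. The contribution is their analysis, since general convergence rates such as those in [9] depend on the dimension. Approximating densities of high entropy by low-degree squares is an idea of Lee, Raghavendra and Steurer [10]. Two recent preprints, which we know only in part, use related tools for other problems. One bounds volumes by testing the rows of a polytope against low-degree polynomials [11]. The other studies squares under noise to bound the size of relaxations from below [12]. Our proofs use neither.

## 2 The function classes

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^m$ be the training inputs and $\mathbf u_1,\dots,\mathbf u_N\in\mathbb R^m$ the landmarks. The number $N$ is written $n_u$ in [1].

**Definition 1** For $E,D>0$, the RMM class is
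$$\mathcal H_{E,D}:=\Big\{\mathbf x\mapsto\mathbf w^\top\mathbf x\ \Big|\ \tfrac12\mathbf w^\top\mathbf w+\tfrac D2(\mathbf w^\top\mathbf u_j)^2\le E\ \text{ for all } j\le N\Big\}.$$

Our upper bounds do not use the special form of these constraints.

**Definition 2** For positive definite matrices $\mathbf Q_1,\dots,\mathbf Q_N$, put $\mathbf A_j:=\mathbf Q_j^{1/2}$ and
$$K:=\{\mathbf w: |\mathbf A_j\mathbf w|\le1\text{ for all }j\le N\},\qquad \mathcal H_K:=\{\mathbf x\mapsto\mathbf w^\top\mathbf x\mid\mathbf w\in K\},$$
where $|\cdot|$ is the Euclidean norm.

The RMM class is the case $\mathbf Q_j=(\mathbf I+D\mathbf u_j\mathbf u_j^\top)/(2E)$. Throughout, $C$ denotes an absolute constant that may change between occurrences.

## 3 Rademacher complexity

We first define the bounds and compare them with the true complexity. We then show that the comparison is sharp and estimate the cost of computing them.

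### 3.1 Preliminaries

Unless otherwise indicated, $\mathbb E$ is the expectation over a uniform $\sigma\in\Omega:=\{\pm1\}^n$. Write
$$\mathbf s(\sigma):=\sum_i\sigma_i\mathbf x_i,\qquad \varphi(\mathbf z):=\max_{\mathbf w\in K}\mathbf w^\top\mathbf z .$$

**Definition 3** In the normalization of [1], the empirical Rademacher complexity of $\mathcal H_K$ is $\hat R:=\frac2n\,\mathbb E\,\varphi(\mathbf s)$.

A scalar or vector-valued function on $\Omega$ has an expansion $f=\sum_I\hat f(I)\chi_I$, where $\chi_I=\prod_{i\in I}\sigma_i$. Put $\|f\|_p=(\mathbb E|f|^p)^{1/p}$. Let $\mathcal P_k$ be the scalar polynomials of degree at most $k$, and let $\Pi_k$ be the operator that deletes all terms of degree above $k$.

Let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped, and define
$$Lf(\sigma):=\tfrac12\sum_i\big(f(\sigma)-f(\sigma^i)\big),\qquad P_t:=e^{-tL}.$$
Then $P_t\chi_I=e^{-t|I|}\chi_I$. Also $P_tf(\sigma)=\mathbb E_\xi f(\sigma\xi)$, where the product is coordinatewise and the $\xi_i$ are independent signs equal to $-1$ with probability $(1-e^{-t})/2$. Thus $P_t$ is self-adjoint, preserves positivity, and satisfies $|P_tf|\le P_t|f|$. The standard inequalities we need are in Appendix A.

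### 3.2 A sequence of upper bounds

The quantity $\mathbb E\varphi(\mathbf s)$ is the maximum of $\mathbb E[\mathbf w^\top\mathbf s]$ over functions $\mathbf w:\Omega\to\mathbb R^m$ with $\|\mathbf A_j\mathbf w\|_\infty\le1$ for all $j$. We relax these constraints by testing them only against polynomials of low degree.

**Definition 4** For an integer $k\ge1$, let
$$[f]_k:=\max\{\|\Pi_k(gf)\|_2 : g\in\mathcal P_{k-1},\ \|g\|_2\le1\},$$
$$U_k:=\frac2n\max\big\{\mathbb E[\mathbf w^\top\mathbf s]\ :\ \mathbf w:\Omega\to\mathbb R^m,\ [\mathbf A_j\mathbf w]_k\le1\text{ for all }j\big\}.$$

Let $\mathbf W$ be the block matrix whose $(I,J)$ block, for $|I|\le k$ and $|J|\le k-1$, is the column $\hat{\mathbf w}(I\triangle J)$. The coefficient of $\chi_I$ in $g\mathbf w$ is $\sum_J\hat g(J)\hat{\mathbf w}(I\triangle J)$. Hence the $j$-th constraint is
$$\mathbf W^\top(\mathbf I\otimes\mathbf Q_j)\mathbf W\preceq\mathbf I. \tag{1}$$
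The coefficients occurring in $\mathbf W$ are exactly those of degree at most $2k-1$, so we may restrict $\mathbf w$ to that degree. Taking Schur complements makes $U_k$ the value of a semidefinite program of size $(n+1)^{O(k)}(mN)^{O(1)}$.

Given positive definite matrices $\Lambda_1,\dots,\Lambda_N$, define a positive definite operator $\mathbf\Sigma_\Lambda$ on the $\mathbb R^m$-valued polynomials of degree at most $2k-1$ by
$$\mathbb E[\mathbf w^\top\mathbf\Sigma_\Lambda\mathbf w]=\sum_j\operatorname{tr}\big(\Lambda_j\mathbf W^\top(\mathbf I\otimes\mathbf Q_j)\mathbf W\big).$$

**Theorem 5** *For all $k\ge1$ we have $\hat R\le U_{k+1}\le U_k$ and*
$$U_k=\inf_{\Lambda_j\succ0}\ \frac1n\,\mathbb E[\mathbf s^\top\mathbf\Sigma_\Lambda^{-1}\mathbf s]+\frac1n\sum_j\operatorname{tr}\Lambda_j. \tag{2}$$
*For the RMM class, $U_1$ is the bound of [1, Theorem 10], namely*
$$U_1=\inf_{\lambda>0}\ \frac1n\sum_i\mathbf x_i^\top\Big(\sum_j\lambda_j(\mathbf I+D\mathbf u_j\mathbf u_j^\top)\Big)^{-1}\mathbf x_i+\frac{2E}n\sum_j\lambda_j .$$

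**Proof:** The inequalities follow from $[f]_k\le[f]_{k+1}\le\|f\|_\infty$. The constraints (1) are convex in the semidefinite order and hold strictly at $\mathbf w=0$, so strong duality applies. The Lagrangian is
$$\mathbb E[\mathbf w^\top\mathbf s]-\tfrac12\mathbb E[\mathbf w^\top\mathbf\Sigma_\Lambda\mathbf w]+\tfrac12\sum_j\operatorname{tr}\Lambda_j .$$
Adding $\eta\mathbf I$ to every multiplier raises its supremum by at most a fixed multiple of $\eta$, so positive definite multipliers suffice. Maximizing over $\mathbf w$ gives (2). For $k=1$ the multipliers are scalars, and we substitute $\Lambda_j=2E\lambda_j$. ■

Level $k$ therefore replaces the scalar multipliers of [1] by matrices. Every choice of these matrices certifies an upper bound on $\hat R$.

### 3.3 Relation to the true complexity

We shall show that a function with $[f]_k\le1$ is nearly bounded after a suitable smoothing. The smoothing is linear, so applying it once to $\mathbf w$ treats all $N$ constraints together. The first step removes the projection $\Pi_k$ from the constraint.

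**Lemma 6** *Let $0<t\le1$ and $[f]_k\le1$. Put $F:=P_t\Pi_kf$ and $r:=\lfloor tk/(4\ln(5/t))\rfloor$. Then $\|F\|_2\le1$ and*
$$\|gF\|_2\le\Big(1+\frac2{tk}\Big)\|g\|_2\qquad\text{for all }g\in\mathcal P_r .$$

**Proof:** Testing with the constant function gives $\|\Pi_kf\|_2\le1$, and hence $\|F\|_2\le1$. Note that $r\le k/4$ and $r\le k-1$. Let $g\in\mathcal P_r$ have $\|g\|_2=1$.

The seminorm $[\cdot]_k$ is invariant under each substitution $\sigma\mapsto\sigma\xi$. Averaging over $\xi$ gives $[P_tf]_k\le1$. All terms of $P_tf-F$ have degree above $k$, so
$$\|\Pi_{k-r}(gF)\|_2=\|\Pi_{k-r}(gP_tf)\|_2\le1 .$$

Put $F'=F-\Pi_{k-2r}F$. The functions $gF$ and $gF'$ have the same terms of degree above $k-r$. Let $q=1+e^t$ and $q'=2q/(q-2)$, so that $1/q+1/q'=1/2$ and $q'-1=1+4/(e^t-1)\le5/t$. By (A1) and (A2),
$$\|F'\|_q\le\|P_{t/2}(\Pi_k-\Pi_{k-2r})f\|_2\le e^{-tk/4},\qquad \|g\|_{q'}\le(5/t)^{r/2}\le e^{tk/8}.$$
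Hölder's inequality gives $\|gF'\|_2\le e^{-tk/8}$. By orthogonality,
$$\|gF\|_2\le\sqrt{1+e^{-tk/4}}\le1+2/(tk).\qquad■$$

Next we dominate a smoothed indicator by a square $v^2$ for which $Lv$ is controlled at every point. The gradient estimate in the proof is a discrete relative of Hamilton's estimate for the heat equation [13]. For $0<t\le1$ and $0<c\le1/2$, put
$$\beta:=\frac{\ln(1/c)}t,\qquad M:=\int_0^t\beta e^{-\beta(t-\tau)}P_\tau\,d\tau .$$
The weight in this integral has total mass $1-c$.

**Lemma 7** *For $B\subseteq\Omega$, the function $v:=(P_tM\mathbf 1_B+c)^{1/2}$ satisfies $Lv\le\frac54\beta v$ pointwise.*

**Proof:** Let $h=M\mathbf 1_B+c$ and $H=P_th=v^2$. Both take values in $[c,1]$. Integration by parts gives $LM=\beta(M+c\,\mathrm{Id}-P_t)$. Hence $Lh\le\beta h$, and applying $P_t$ gives $LH\le\beta H$. Expanding $L(v^2)$, we obtain
$$\frac{Lv}{v}(\sigma)=\frac{LH}{2H}(\sigma)+\frac14\sum_i\Big(1-\frac{v(\sigma^i)}{v(\sigma)}\Big)^2. \tag{3}$$
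It remains to bound the sum by $3\beta$.

Fix $\sigma$. Let $a=(1-e^{-t})/2$, and let $\pi$ be the law of the noise $\xi$ that defines $P_t$. Consider the probability measure
$$\nu(\xi)=\pi(\xi)h(\sigma\xi)/H(\sigma),$$
and put $b_i=\nu(\xi_i=-1)$. A change of variables gives
$$\frac{H(\sigma^i)}{H(\sigma)}=\sum_\xi\nu(\xi)\frac{\pi(\xi^i)}{\pi(\xi)}=|\mathbf z(b_i)|^2,\qquad \mathbf z(b):=\Bigg(\sqrt{\frac{(1-b)a}{1-a}},\ \sqrt{\frac{b(1-a)}a}\Bigg).$$
Since $|\mathbf z(a)|=1$ and $a\le1/2$, the $i$-th summand in (3) is at most
$$|\mathbf z(b_i)-\mathbf z(a)|^2\le\frac{1-a}a\Big[(\sqrt{b_i}-\sqrt a)^2+(\sqrt{1-b_i}-\sqrt{1-a})^2\Big].$$
By (A4), the brackets sum to at most $\mathrm{KL}(\nu\|\pi)$. This is at most $\ln(1/c)$ because $\nu/\pi\le1/c$. Finally, $(1-a)/a=1+2/(e^t-1)\le3/t$. ■

The function $v$ need not have low degree. Nevertheless, the pointwise inequality lets it serve as a test function.

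**Lemma 8** *Let $\rho\ge0$ satisfy $\|\rho g\|_2\le\|g\|_2$ for all $g\in\mathcal P_r$. Let $v>0$ satisfy $Lv\le\theta(r+1)v$, where $0<\theta\le1/4$. Then*
$$\mathbb E[\rho v^2]\le\theta^{-2\theta}(1+9\theta)\,\mathbb E v^2 .$$

**Proof:** Normalize $\|v\|_2=1$ and put $\kappa=\theta(r+1)$. We have
$$\frac d{d\tau}\,e^{\kappa\tau}P_\tau v=e^{\kappa\tau}P_\tau(\kappa v-Lv)\ge0 .$$
For $z\ge1$ and $\tau=(\ln z)/(r+1)$, it follows that $v\le z^\theta P_\tau v$ pointwise. The part of $P_\tau v$ of degree at most $r$ has $L^2$ norm at most $1$, and the remaining part has norm at most $1/z$. Therefore, for every number $y>0$,
$$\|\psi v\|_2\le z^\theta(1+y/z)\qquad\text{whenever }0\le\psi\le\min(\rho,y). \tag{4}$$

First take $y=1/\theta$, $z=\theta^{-2}$ and $\psi=\min(\rho,y)$. By Cauchy–Schwarz,
$$\mathbb E[\min(\rho,1/\theta)v^2]\le\theta^{-2\theta}(1+\theta).$$
Next take $z=y\ge1$ and $\psi=y\mathbf 1_{\{\rho>y\}}$. Then (4) gives $\mathbb E[v^2\mathbf 1_{\{\rho>y\}}]\le4y^{2\theta-2}$. Integrating over $y\ge1/\theta$,
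$$\mathbb E[(\rho-1/\theta)_+v^2]\le\frac{4\theta^{1-2\theta}}{1-2\theta}\le8\theta\cdot\theta^{-2\theta}.$$
Adding the two estimates proves the claim. ■

Define $\Gamma(\theta):=(1+\theta)(1+9\theta)\theta^{-2\theta}$. On $(0,1/4]$ we have $\Gamma\le9$ and $\Gamma(\theta)=1+O(\theta\ln(1/\theta))$.

**Lemma 9** *Let $0<t\le1$ and $0<c\le1/2$, and suppose that*
$$\theta:=\frac{5\ln(1/c)\ln(5/t)}{t^2k}\le\frac14 .$$
*The operator $T:=MP_{2t}\Pi_k$ multiplies all terms of degree one by the same number $\alpha\ge(1-c)e^{-3t}$. Moreover, $[f]_k\le1$ implies*
$$\big\|(|Tf|-\Gamma(\theta))_+\big\|_{4/3}\le3\sqrt c .$$

**Proof:** The first claim follows from $P_\tau\sigma_i=e^{-\tau}\sigma_i$ and the definition of $M$.

Take $F$ and $r$ from Lemma 6, so that $Tf=MP_tF$. Since $2/(tk)\le\theta$, the function $\rho=|F|/(1+\theta)$ satisfies the hypothesis of Lemma 8. Take $v$ from Lemma 7 with $B=\{|Tf|>\Gamma(\theta)\}$. The definitions give $\theta(r+1)\ge\frac54\beta$, so Lemma 8 applies to $v$. By positivity and self-adjointness,
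$$\mathbb E[\mathbf 1_B|Tf|]\le\mathbb E\big[|F|\,P_tM\mathbf 1_B\big]\le\mathbb E[|F|v^2]\le\Gamma(\theta)\big(\Pr(B)+c\big).$$
Thus $Y=(|Tf|-\Gamma(\theta))_+$ has $\|Y\|_1\le9c$. Also $\|Y\|_2\le\|F\|_2\le1$. The result follows from $\|Y\|_{4/3}^2\le\|Y\|_1\|Y\|_2$. ■

Small violations of the constraints have little effect on the objective.

**Lemma 10** *Suppose that $|\mathbf A_j\mathbf w|\le b+Y_j$ on $\Omega$ for every $j$, where $b\ge0$ is a constant and $Y_j\ge0$. Then*
$$\frac2n\mathbb E[\mathbf w^\top\mathbf s]\le\Big(b+3\big\|\max_jY_j\big\|_{4/3}\Big)\hat R .$$

**Proof:** Pointwise, $\mathbf w^\top\mathbf s\le(b+\max_jY_j)\varphi(\mathbf s)$. Apply Hölder's inequality with exponents $4/3$ and $4$, followed by (A3). ■

We can now prove the main result.

**Theorem 11** *There is an absolute constant $C$ such that the following hold for every sample and every class $\mathcal H_K$ defined by $N$ ellipsoids, and in particular for $\mathcal H_{E,D}$.*

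*(a) For every $k\ge1$,*
$$\hat R\le U_k\le C\sqrt{1+\frac{\ln N}k}\ \hat R .$$

*(b) If $0<\varepsilon\le1$ and $k\ge k_\varepsilon:=\lceil C\varepsilon^{-3}\ln^2(2/\varepsilon)\ln(2N/\varepsilon)\rceil$, then*
$$\hat R\le U_k\le(1+\varepsilon)\hat R .$$

**Proof:** The lower bounds are in Theorem 5.

(a) Suppose first that $k\ge28$, and let $\mathbf w$ attain $U_k$. Lemma 9 applies with $t=1$ and $c=e^{-k/40}\le1/2$, since then $\theta=(\ln5)/8<1/4$. It gives $|\mathbf A_jT\mathbf w|\le9+Y_j$, where $Y_j\ge0$ and $\|Y_j\|_{4/3}\le3e^{-k/80}$.

Put $q=2+80(\ln N)/k$ and choose $\tau$ with $e^{2\tau}=3(q-1)$. Then $|\mathbf A_jP_\tau T\mathbf w|\le9+P_\tau Y_j$. By (A1),
$$\big\|\max_jP_\tau Y_j\big\|_{4/3}\le N^{1/q}\max_j\|P_\tau Y_j\|_q\le3N^{1/q}e^{-k/80}\le3 .$$
Since $\mathbf s$ has only terms of degree one, replacing $\mathbf w$ by $P_\tau T\mathbf w$ multiplies the objective by $\alpha e^{-\tau}$, where $\alpha\ge e^{-3}/2$. Lemma 10 gives $\alpha e^{-\tau}U_k\le18\hat R$, and so
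$$U_k\le36e^3\sqrt{3\big(1+80(\ln N)/k\big)}\ \hat R .$$

For $k<28$ it is enough to bound $U_1$, which we do by the classical rounding argument. Choose a maximizer $\mathbf w$ for $U_1$ having only terms of degree one. With $q=2+\ln N$, (A1) gives $\|\mathbf A_j\mathbf w\|_q\le\sqrt{q-1}$. Lemma 10 with $b=0$ and $Y_j=|\mathbf A_j\mathbf w|$ yields $U_1\le3e\sqrt{1+\ln N}\,\hat R$.

(b) Take $t=\varepsilon/30$ and $c=(t/N)^2$. Then
$$\theta=\frac{10\ln(N/t)\ln(5/t)}{t^2k}.$$
By enlarging $C$, we make $\theta$ an arbitrarily small absolute multiple of $\varepsilon/\ln(2/\varepsilon)$, or less. In particular we can ensure $\theta\le1/4$ and $\Gamma(\theta)\le1+t$.

Let $\mathbf w$ attain $U_k$. By Lemma 9, $|\mathbf A_jT\mathbf w|\le1+t+Y_j$ with $\|\max_jY_j\|_{4/3}\le3N\sqrt c=3t$. Lemma 10 gives
$$U_k\le\frac{(1+10t)e^{3t}}{1-t^2}\,\hat R\le e^{14t}\hat R\le(1+\varepsilon)\hat R .\qquad■$$

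### 3.4 Sharpness of the bounds

We begin by limiting how quickly the sequence can decrease.

**Lemma 12** *$U_k\ge U_1/(2\sqrt k)$.*

**Proof:** Define $\partial_i\chi_I=\chi_{I\setminus\{i\}}$ if $i\in I$, and $\partial_i\chi_I=0$ otherwise. Multiplication by $\ell=\sum_ia_i\sigma_i$ equals $\partial+\partial^*$, where $\partial=\sum_ia_i\partial_i$. For $g\in\mathcal P_k$,
$$\|\partial g\|_2^2\le\|\ell\|_2^2\sum_i\|\partial_ig\|_2^2\le k\|\ell\|_2^2\|g\|_2^2 .$$
The adjoint $\partial^*$ maps $\mathcal P_{k-1}$ into $\mathcal P_k$, so it obeys the same bound on $\mathcal P_{k-1}$. Hence $\|\ell g\|_2\le2\sqrt k\|\ell\|_2\|g\|_2$ for $g\in\mathcal P_{k-1}$.

Let $\mathbf w$ attain $U_1$ and have only terms of degree one. Applying the last inequality to each coordinate of $\mathbf A_j\mathbf w$ shows that $\mathbf w/(2\sqrt k)$ is feasible at level $k$. ■

**Theorem 13** *For every $N\ge2$ there is an RMM instance with $N$ landmarks such that, for all $k$,*
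$$U_k\ge\max\Big(1,\sqrt{\lfloor\log_2N\rfloor/(8k)}\Big)\hat R>0 .$$
*Hence the supremum of $U_k/\hat R$ over RMM instances has order exactly $\sqrt{1+(\ln N)/k}$.*

**Proof:** Take $m=n=\lfloor\log_2N\rfloor$ and $E=D=1$. Let the $\mathbf x_i$ be the standard basis vectors, and let the landmarks list all sign vectors, with repetitions if needed. Then
$$K=\Big\{\mathbf w:|\mathbf w|^2+\Big(\sum_i|w_i|\Big)^2\le2\Big\},$$
so $\varphi(\sigma)\le\sqrt2$. The function $\mathbf w(\sigma)=\sigma/\sqrt n$ is feasible at level one and has $\mathbb E[\mathbf w^\top\mathbf s]=\sqrt n$. Thus $U_1\ge\sqrt{n/2}\,\hat R$, and Lemma 12 finishes the proof. ■

The argument in [1] uses only pairwise independence of the signs. The next theorem shows that logarithmic independence is both sufficient and necessary for a bound of constant accuracy. Call a law $\mu$ on $\Omega$ *$2k$-wise uniform* if all its marginals on at most $2k$ coordinates are uniform, and put $\hat R_\mu:=\frac2n\mathbb E_\mu\varphi(\mathbf s)$.

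**Theorem 14** *Every $2k$-wise uniform law satisfies $\hat R_\mu\le U_k$. On the other hand, if $n:=\lfloor\log_5N\rfloor\ge2k$, there are an RMM instance with $n$ examples and $N$ landmarks and a $2k$-wise uniform law $\mu$ with*
$$\hat R_\mu\ge\frac18\sqrt{\frac{n}{k\ln(en/2k)}}\ \hat R>0 .$$

**Proof:** Let $\mathbf w^*(\sigma)\in K$ attain $\varphi(\mathbf s(\sigma))$. Define a polynomial $\mathbf w$ by $\hat{\mathbf w}(I)=\mathbb E_\mu[\chi_I\mathbf w^*]$ for $|I|\le2k-1$. For $g\in\mathcal P_{k-1}$ and a vector-valued polynomial $\mathbf p$ of degree at most $k$,
$$\mathbb E[g\,\mathbf p^\top\mathbf A_j\mathbf w]=\mathbb E_\mu[g\,\mathbf p^\top\mathbf A_j\mathbf w^*]\le\big(\mathbb E_\mu g^2\ \mathbb E_\mu|\mathbf p|^2\big)^{1/2}=\|g\|_2\|\mathbf p\|_2 .$$
So $\mathbf w$ is feasible at level $k$, and $\mathbb E[\mathbf w^\top\mathbf s]=\mathbb E_\mu\varphi(\mathbf s)$. This proves the first claim.

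For the second we use the Gilbert–Varshamov construction. Let $l$ be the least integer with $2^l>\sum_{i<2k}\binom{n-1}i$. Choosing columns greedily gives an $l\times n$ binary matrix in which any $2k$ columns are linearly independent. Write its row space as a set $\mathcal C$ of sign vectors. The uniform law $\mu$ on $\mathcal C$ is $2k$-wise uniform. Also $|\mathcal C|\le2(en/2k)^{2k}$, so $\ln(2|\mathcal C|)\le4k\ln(en/2k)$.

The body $Z=\operatorname{conv}(\pm\mathcal C)$ has full dimension because $\mu$ has identity covariance. As landmarks take a $\frac12$-net of the polar body $Z^\circ$ in its own norm. Such a net exists with at most $5^n\le N$ points, and we repeat points if needed. Then
$$\tfrac12\|\mathbf w\|_Z\le\max_j|\mathbf u_j^\top\mathbf w|\le\|\mathbf w\|_Z,$$
where $\|\cdot\|_Z$ is the norm with unit ball $Z$. With $E=D=n$ this gives $\mathcal C\subseteq K\subseteq2\sqrt2\,Z$.

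Let the $\mathbf x_i$ be the standard basis vectors. Then $\mathbb E_\mu\varphi(\mathbf s)\ge n$, while the maximal inequality for sub-Gaussian variables gives
$$\mathbb E\varphi(\mathbf s)\le2\sqrt2\sqrt{2n\ln(2|\mathcal C|)}\le8\sqrt{nk\ln(en/2k)}.\qquad■$$

The improvement over $U_1$ also occurs on random data.

**Theorem 15** *Let the $\mathbf x_i$ and $\mathbf u_j$ be independent standard Gaussian vectors in $\mathbb R^m$. Suppose that $n\ge m$, $m^2\le N\le e^m$ and $D\ge1$. With probability tending to one as $m\to\infty$, the class $\mathcal H_{E,D}$ satisfies, for all $k$,*
$$\frac{U_1}{C\sqrt{\min(k,\ln N)}}\le U_k\le\frac{C\,U_1}{\sqrt{\min(k,\ln N)}} .$$

**Proof:** Put $\Phi=\sum_i|\mathbf x_i|^2$. A halfspace at distance $\frac12\sqrt{\ln N}$ from the origin has Gaussian measure $N^{-1/8-o(1)}$. By (B1) with $\eta=N^{-1/4}$, and since $m\le\sqrt N$, with probability tending to one every such halfspace contains a landmark. On this event $|\mathbf w|^2\le8E/(D\ln N)$ for all $\mathbf w\in K$. Therefore
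$$\mathbb E\varphi(\mathbf s)\le\sqrt{8E\Phi/(D\ln N)} .$$

By (B2) and Chebyshev's inequality, with probability tending to one the data matrix has operator norm at most $3\sqrt n$, all landmarks have length at most $3\sqrt m$, and $\Phi\ge nm/2$. Then $\sum_i(\mathbf u_j^\top\mathbf x_i)^2\le81nm\le162\Phi$ for every $j$. It follows that
$$\mathbf w=\sqrt{2E/(163D\Phi)}\ \mathbf s$$
is feasible at level one, with $\mathbb E[\mathbf w^\top\mathbf s]=\sqrt{2E\Phi/(163D)}$. Thus $\hat R\le\sqrt{652/\ln N}\,U_1$.

Theorem 11(a) now gives the upper bound. The lower bound follows from Lemma 12 and from $U_k\ge\hat R\ge U_1/(C\sqrt{\ln N})$. ■

### 3.5 Computing the bounds

Assume in this subsection that the $\mathbf x_i$ and $\mathbf Q_j$ are rational, and that the sample spans a space of dimension $d\ge1$. A routine Lindeberg argument reduces the number of signs to a polynomial in $d$.

**Lemma 16** *For $0<\varepsilon\le1$, one can compute $n'=O(d^5/\varepsilon^6)$ rational vectors, deterministically and in time polynomial in the input size and $1/\varepsilon$, whose Rademacher sum $\mathbf s'$ satisfies $|\mathbb E\varphi(\mathbf s')-\mathbb E\varphi(\mathbf s)|\le\varepsilon\,\mathbb E\varphi(\mathbf s)$.*

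**Proof:** Give the span of the sample the Euclidean structure in which $\sum_i\mathbf x_i\mathbf x_i^\top=\mathbf I_d$. Let $\ell$ be the Lipschitz constant of $\varphi$ on this space. Some linear functional of norm $\ell$ is dominated in absolute value by $\varphi$. Hence $\ell\le\|\varphi(\mathbf s)\|_2\le\sqrt2\,\mathbb E\varphi(\mathbf s)$ by (A3).

For a parameter $0<\eta\le1$, keep the vectors of length above $\eta$. There are at most $d/\eta^2$ of them. Use a Cholesky decomposition to write the sum of $\mathbf x_i\mathbf x_i^\top$ over the remaining vectors as $\sum_{a\le d}\mathbf c_a\mathbf c_a^\top$. Each $\mathbf c_a$ has length at most $1$. Replace the remaining vectors by $b=\lceil\eta^{-2}\rceil$ copies of each $\mathbf c_a/\sqrt b$. The old and new groups have Rademacher sums with the same covariance, and in each group the cubed lengths sum to at most $\eta d$.

Convolve $\varphi$ with the Gaussian law of covariance $\tau^2\mathbf I_d$. This changes it by at most $\ell\tau\sqrt d$, and the result has third directional derivatives $O(\ell/\tau^2)$. Replace the signs in either group by standard Gaussian variables, one at a time. By Taylor's theorem, the smoothed expectation changes by $O(\ell\eta d/\tau^2)$ in total. The two resulting Gaussian sums have the same law, so
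$$|\mathbb E\varphi(\mathbf s')-\mathbb E\varphi(\mathbf s)|\le C\ell\big(\tau\sqrt d+\eta d/\tau^2\big).$$
Take $\tau=\varepsilon'/\sqrt d$ and $\eta=\varepsilon'^3/d^2$, where $\varepsilon'$ is a small absolute multiple of $\varepsilon$.

In the original coordinates, each new vector is a rational vector times the square root of a rational number. Round these square roots to relative accuracy $\varepsilon'$. A Rademacher average is homogeneous and is nondecreasing in the absolute value of each scalar coefficient, so the rounding changes it by a factor between $1-\varepsilon'$ and $1+\varepsilon'$. ■

**Corollary 17** *For rational input of bit size $b$, deterministic algorithms compute a number $V\ge\hat R$ with*

*(a) $V\le C\sqrt{\ln(2\min(d,N))}\,\hat R$, in time $b^{O(1)}$;*

*(b) $V\le(1+\varepsilon)\hat R$, in time $b^{O(1)}(2d/\varepsilon)^{O(k_\varepsilon)}$, for any $0<\varepsilon\le1$.*

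**Proof:** Under (1), every coefficient of $\mathbf w$ lies in $K$. Conversely, $\sum_I\max_j|\mathbf A_j\hat{\mathbf w}(I)|\le1$ implies (1). The feasible set thus lies between two centered balls whose radii have polynomial bit size. Membership is a rational test of positive semidefiniteness. The ellipsoid method [14] therefore evaluates the program to any relative accuracy, in time polynomial in its size and the number of accuracy bits.

For (a), apply Lemma 16 with accuracy $1/2$ and solve level $k=\lceil\ln(2N)/\ln(2d)\rceil$ for the new vectors. The size is polynomial because $(2d)^{O(k)}\le(4dN)^{O(1)}$. Theorem 11(a) gives the ratio, since $(\ln N)/k\le\min(\ln N,\ln2d)$.

For (b), use Lemma 16 and Theorem 11(b), each with accuracy $\varepsilon/10$. In both cases keep the original normalization $2/n$, and scale the result up to cover the reduction and numerical errors. ■

Part (a) improves the order of the guarantee for $U_1$, still in polynomial time, whenever $\ln 2d=o(\ln N)$. We leave open whether a constant ratio is attainable in deterministic polynomial time.

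## 4 Generalization bounds

We use the standard margin theorem [15, Theorem 5.8], restated in the normalization of Definition 3. Its coefficient $1/\gamma$, in place of the $2/\gamma$ of [1], is already known.

**Theorem 18** *Fix a class $\mathcal H_K$, a margin $\gamma>0$ and $\delta\in(0,1)$. For an i.i.d. sample $(\mathbf x_i,y_i)_{i\le n}$ with labels in $\{\pm1\}$, with probability at least $1-\delta$ every $g\in\mathcal H_K$ satisfies*
$$\Pr[yg(\mathbf x)\le0]\le\frac1n\sum_i\xi_i+\frac{\hat R}\gamma+3\sqrt{\frac{\ln(2/\delta)}{2n}},$$
*where $\xi_i=\max(0,1-y_ig(\mathbf x_i)/\gamma)$.*

**Corollary 19** *Fix $E,D,\gamma>0$ and $\delta\in(0,1)$, and let the landmarks be independent of the i.i.d. training sample. With probability at least $1-\delta$, for all $g\in\mathcal H_{E,D}$ and all $k\ge1$,*
$$\Pr[yg(\mathbf x)\le0]\le\frac1n\sum_i\xi_i+\frac{U_k}\gamma+3\sqrt{\frac{\ln(2/\delta)}{2n}} .$$

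**Proof:** Condition on the landmarks and apply Theorem 18. By Theorem 5, $\hat R\le U_k$ for every sample and every $k$. ■

The level may be chosen after seeing the data, at no cost in confidence. The complexity term never exceeds that of [1]. In the setting of Theorem 15 it is smaller by a factor of order $\sqrt{\min(k,\ln N)}$. At level $k_\varepsilon$, no other upper bound on $\hat R$ can reduce it by more than a factor $1+\varepsilon$, on any sample.

## A Inequalities on the cube

The hypercontractive inequality [16] states that
$$\|P_tf\|_q\le\|f\|_p\qquad\text{if }1<p\le q\text{ and }q-1\le e^{2t}(p-1). \tag{A1}$$
It extends to vector-valued $f$ through $|P_tf|\le P_t|f|$. Its form for polynomials [16] is
$$\|g\|_q\le(q-1)^{r/2}\|g\|_2\qquad\text{for }g\in\mathcal P_r,\ q\ge2. \tag{A2}$$

For every norm $\varphi$ and every Rademacher sum $\mathbf s$,
$$\|\varphi(\mathbf s)\|_2\le\sqrt2\,\mathbb E\varphi(\mathbf s),\qquad \|\varphi(\mathbf s)\|_4\le\sqrt3\,\|\varphi(\mathbf s)\|_2\le3\,\mathbb E\varphi(\mathbf s). \tag{A3}$$
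The first inequality is from [17]. The second follows from (A1), since convexity gives $e^{-t}\varphi(\mathbf s)\le P_t[\varphi(\mathbf s)]$.

Finally, let $\pi$ be a product probability measure on $\Omega$ with full support, and let $\nu$ be any probability measure on $\Omega$. Their marginals satisfy
$$\sum_i\sum_{z=\pm1}\Big(\sqrt{\nu_i(z)}-\sqrt{\pi_i(z)}\Big)^2\le\sum_i\mathrm{KL}(\nu_i\|\pi_i)\le\mathrm{KL}(\nu\|\pi). \tag{A4}$$
The first step uses $-\ln z\ge2(1-\sqrt z)$, and the second is the subadditivity of entropy.

## B Two facts about random points

**(B1)** Draw $N\ge\max(m+1,8/\eta)$ independent points from a distribution on $\mathbb R^m$. The probability that some halfspace of measure above $\eta$ contains none of them is at most $2\big(2eN/(m+1)\big)^{m+1}2^{-\eta N/2}$ [18].

**(B2)** Let $z>0$. An $n\times m$ standard Gaussian matrix has operator norm above $\sqrt n+\sqrt m+z$ with probability at most $e^{-z^2/2}$. A standard Gaussian vector in $\mathbb R^m$ has length above $\sqrt m+z$ with probability at most $e^{-z^2/2}$ [19].
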